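\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\rev}{\mathbf{r}}
\newcommand{\eval}{\mathit{eval}}
\newcommand{\prat}{$\mathbb{P}$-rating}
\newcommand{\orat}{$\mathbb{O}$-rating}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Bribing a network-based rating system with non-voters:\\ exact bribery-proofness and tight approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the personalised rating system of Grandi and Turrini, each of $n$ customers sees the average evaluation of his or her neighbours, and a service provider may spend its initial income on bribes. Optimal bribes are easy to compute when everybody votes, and NP-hard to compute otherwise. We determine what the provider can achieve in polynomial time with an arbitrary set of non-voters, when the network and the evaluations are known and the scale is $[0,1]$. It can obtain a fraction $2/e$ of the optimal utility, and no larger constant unless $\mathrm{P}=\mathrm{NP}$. It can approximate the optimal revenue, i.e., the gain over not bribing, within a factor $O(\min\{\Delta,\sqrt n\})$, where $\Delta$ is the largest neighbourhood size of a non-voter. The exponent of $n$ is optimal unless $\mathrm{P}=\mathrm{NP}$, and the linear dependence on $\Delta$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Bribery-proofness itself is easy: we characterise it by one explicit inequality per customer.
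\end{abstract}

\section{Introduction}

Suppose you run a restaurant, and your customers decide whether to come by averaging the reviews written by their friends. You have some money to spend on better reviews. If you pay an existing reviewer, the effect is proportional to what you pay. If you pay somebody who has never written a review, you also change the number of reviews each of her friends sees, and so you dilute every other review you have bought. Whom should you pay, and is it worth paying anybody?

Grandi and Turrini \cite{GT} introduced this model under the name of personalised rating, or \prat. When all customers vote and the network is known, they show that revenue is linear in the bribes. This identifies the profitable bribes and makes a greedy strategy optimal \cite[Proposition~8 and Corollary~9]{GT}. Their analysis does not extend to strategies that bribe non-voters. Grandi, Stewart and Turrini \cite{GST18,GST20} later proved that, with non-voters, it is NP-complete to decide whether a given target revenue can be reached. To our knowledge, no approximation threshold was known for this setting.

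\medskip\noindent{\bf Our contribution}
We remove the assumption that everybody votes. For a known network, known evaluations and the scale $[0,1]$, we prove the following.
\begin{itemize}
\item A profitable strategy exists if and only if it is profitable to bribe some single customer, which can be tested with linearly many arithmetic operations. We also find the exact fixed costs of bribery that make \prat{} bribery-proof (Theorem~\ref{thm:proof}). This replaces the sufficient condition in the conclusions of \cite{GT}, a cost as large as the customer's neighbourhood, by a necessary and sufficient one.
\item A deterministic polynomial algorithm obtains a fraction $2/e\approx0.736$ of the optimal utility (Theorem~\ref{thm:utility}). Every larger constant is NP-hard to achieve (Theorem~\ref{thm:utility-hard}).
\item A deterministic polynomial algorithm approximates the optimal revenue within $O(\min\{\Delta,\sqrt n\})$, for $n$ customers and non-voter neighbourhoods of size at most $\Delta$ (Theorem~\ref{thm:revenue}). A factor $n^{1/2-\varepsilon}$ is NP-hard to achieve, and for large $\Delta$ a factor $\Delta/13$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:revenue-hard}).
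\end{itemize}
The better of the two computed strategies meets both guarantees, and it is optimal when everybody votes. A short symmetry argument also answers the question in \cite{GT} of which networks admit profitable bribes when positions are unknown (Proposition~\ref{prop:unknown}).

\medskip\noindent{\bf Related research lines}
Besides \cite{GT,GST18,GST20}, three lines of work are relevant.

\begin{description}
\item[Bribery in rating systems] Other studies consider reputation-based rankings \cite{Saude}, competing sellers \cite{Zhou}, and rank manipulation under linear social influence \cite{Haddadan}. Their models and objectives differ from ours.

\item[Concave coverage] Dudycz et al.\ \cite{Dudycz} and Barman et al.\ \cite{BFF} obtain tight ratios for concave coverage by combining a linear program, a Poisson comparison and pipage rounding \cite{AS}. Our utility algorithm follows this scheme, and its matching lower bound is a reduction from the hardness theorem of \cite{BFF}. Their algorithms do not apply directly, since bribes to voters and to non-voters interact multiplicatively and payments are subtracted from the objective. We handle this with a different relaxation and a new inequality (Lemma~\ref{lem:poisson}). The device of guessing three elements is due to \cite{KMN,Sviridenko}.

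\item[Packing problems] Our revenue algorithm borrows the split into small and large sets from set packing \cite{HKT}, and sampling with alteration from sparse packing programs \cite{BKNS}. Independent sets already underlie the NP-hardness proof of \cite{GST18}. We give reductions that preserve approximation ratios, and apply the lower bounds of \cite{Zuckerman,LST}.
\end{description}

\noindent{\bf Paper structure}
Section~\ref{sec:setup} recalls the model. Section~\ref{sec:profitable} characterises bribery-proofness. Section~\ref{sec:algorithms} gives the two algorithms and Section~\ref{sec:hardness} the matching lower bounds. Section~\ref{sec:conclusions} concludes.

\section{Basic setup}\label{sec:setup}

We use the model of \cite{GT} with the set of values $[0,1]$. Inputs to algorithms are rational numbers written in binary.

\subsection{Customers and ratings}

A set $C$ of $n$ \emph{customers} is connected by an undirected network $E$. The neighbourhood $N(c)$ contains $c$ and the customers adjacent to $c$. Each \emph{voter} $c\in V\subseteq C$ has an evaluation $\eval(c)\in[0,1]$, and $U=C\setminus V$ is the set of \emph{non-voters}. As in \cite{GT}, every neighbourhood is assumed to contain a voter. We let $\Delta=\max_{c\in U}|N(c)|$, with $\Delta=0$ if $U=\emptyset$.

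For $k\in C$, let $m_k=|N(k)\cap V|\geq1$. The \prat{} of $k$ is the average $p_k$ of the evaluations in $N(k)\cap V$. (Under the objective rating, or \orat, everybody sees the average over all of $V$.) We write
\[
q_k=1-p_k,\qquad D_k=m_kq_k,\qquad w_c=\sum_{k\in N(c)}\frac1{m_k}.
\]
The number $w_c$ is the \emph{influence weight} of \cite{GT}. For $S\subseteq U$, let $j_k(S)=|N(k)\cap S|$. For a vector $x$ indexed by some of the customers, $x(A)$ is the sum of its entries with index in $A$.

\subsection{Strategies, utility and revenue}

The initial utility of the restaurant is $u^0=\sum_kp_k$, and this is also its budget.

\begin{definition}
A \emph{strategy} is a map $\sigma:C\to[0,1]$ with $\sigma(C)\leq u^0$. It bribes the set $B(\sigma)=\{c:\sigma(c)>0\}$. A bribed voter changes her evaluation to $\min\{1,\eval(c)+\sigma(c)\}$, and a bribed non-voter becomes a voter with evaluation $\sigma(c)$. The \emph{utility} $u^\sigma$ is the sum of the resulting ratings minus $\sigma(C)$. The \emph{revenue} is $\rev(\sigma)=u^\sigma-u^0$.
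\end{definition}

The system is \emph{bribery-proof} if no strategy has positive revenue.

Let $d_c=1-\eval(c)$ for $c\in V$ and $d_c=1$ for $c\in U$, so that $D_k=d(N(k)\cap V)$. Reducing a payment larger than $d_c$ to $d_c$ saves money and changes no rating. We therefore consider only \emph{efficient} strategies, those with $\sigma\leq d$. For these,
\begin{equation}\label{eq:utility}
u^\sigma=\sum_{k\in C}\frac{m_kp_k+\sigma(N(k))}{m_k+j_k(W)}-\sigma(C),\qquad W=B(\sigma)\cap U .
\end{equation}
We use \eqref{eq:utility} to define utility and revenue for all vectors $0\leq\sigma\leq d$, including those that exceed the budget. A strategy is \emph{normal} if $0<\sigma(c)<d_c$ holds for at most one customer.

\section{Profitable bribes under \prat}\label{sec:profitable}

We begin with two structural facts that are used throughout.

\begin{lemma}\label{lem:normal}
Given $X\subseteq C$, one can compute in polynomial time a normal strategy $\tau$ with $B(\tau)\subseteq X$ such that $u^\tau\geq u^\sigma$ for all strategies $\sigma$ with $X\cap U\subseteq B(\sigma)\subseteq X$. If $\tau$ may exceed the budget, one can instead have $\tau(c)\in\{0,d_c\}$ for all $c$.
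\end{lemma}

\begin{proof}
Freeze $W=X\cap U$ in \eqref{eq:utility}. The result is an affine function of $\sigma$, equal to $u^\sigma$ for the strategies in the statement. Maximise it over the vectors $0\leq\sigma\leq d$ supported on $X$ with $\sigma(C)\leq u^0$, and let $\tau$ be an optimal vertex. This polytope is a box cut by one halfspace, so $\tau$ is normal. Without the budget constraint, $\tau$ is a vertex of the box. If $\tau$ vanishes on part of $W$, its true denominators are at most the frozen ones. Hence $u^\tau$ is at least the value of the affine function at $\tau$.
\end{proof}

As there are finitely many sets $X$, a normal optimal strategy exists. We write $u^*$ for its utility and $\rev^*=u^*-u^0$ for its revenue.

Let $(z,S)$ denote the vector that pays $z_c\in[0,d_c]$ to each voter $c$, pays $1$ to each member of $S\subseteq U$, and pays nothing else. The sum of the ratings it produces is
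\begin{equation}\label{eq:F}
F(z,S)=\sum_{k\in C}\Big(1-\frac{D_k-z(N(k))}{m_k+j_k(S)}\Big).
\end{equation}
Two special cases of its revenue, the first of which appears in \cite{GT}, are
\begin{equation}\label{eq:special}
\rev(z,\emptyset)=\sum_{c\in V}(w_c-1)z_c,\qquad
R(S):=\rev(0,S)=\sum_{k\in C}\frac{q_k\,j_k(S)}{m_k+j_k(S)}-|S| .
\end{equation}

\begin{lemma}\label{lem:marginal}
For $c\in U\setminus S$, the difference
\begin{equation}\label{eq:marginal}
F(z,S\cup\{c\})-F(z,S)=\sum_{k\in N(c)}\frac{D_k-z(N(k))}{(m_k+j_k(S))(m_k+j_k(S)+1)}
\end{equation}
is non-negative, and non-increasing in $z$ and in $S$. Consequently $\rev(z,S)\leq\rev(z,\emptyset)+R(S)$, and $R(S\cup T)\leq R(S)+R(T)$ for disjoint $S,T\subseteq U$.
\end{lemma}

\begin{proof}
The identity follows from \eqref{eq:F}, and its numerators are non-negative since $z\leq d$. For the first inequality, add the members of $S$ one at a time to $(z,\emptyset)$ and to $(0,\emptyset)$, and compare increments. For the second, add the members of $T$ to $(0,S)$ and to $(0,\emptyset)$.
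\end{proof}

\subsection{Non-voters, known network}

\begin{definition}
Let $b_c=\min\{d_c,u^0\}$. The \emph{gain} of customer $c$ is
\[
g_c=\begin{cases}
\max\{0,\ (w_c-1)b_c\}&\text{if }c\in V,\\[1mm]
\max\Big\{0,\ \sum_{k\in N(c)}\frac{b_c-p_k}{m_k+1}-b_c\Big\}&\text{if }c\in U.
\end{cases}
\]
\end{definition}

The gain is the best revenue of a strategy with $B(\sigma)\subseteq\{c\}$. Indeed, by \eqref{eq:utility} the revenue from paying $x\in(0,b_c]$ to $c$ alone is an affine function of $x$ whose value at $0$ is non-positive. If it is positive anywhere, it is largest at $b_c$.

Suppose now that bribing $c$ carries an additional fixed cost $f_c\geq0$, deducted from the final utility rather than from the budget. The basic model is the case $f=0$.

\begin{theorem}\label{thm:proof}
Every strategy satisfies $\rev(\sigma)\leq\sum_{c\in B(\sigma)}g_c$. Hence \prat{} with fixed costs $f$ is bribery-proof if and only if $f_c\geq g_c$ for all $c\in C$. This can be tested with $O(n+|E|)$ arithmetic operations.
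\end{theorem}

\begin{proof}
Suppose first that $u^0\geq1$, so that $b=d$. The second part of Lemma~\ref{lem:normal}, with $X=B(\sigma)$, gives a vector $(z,S)$ supported on $B(\sigma)$ with $\rev(\sigma)\leq\rev(z,S)$. By Lemma~\ref{lem:marginal},
\[
\rev(z,S)\leq\sum_{c\in V}(w_c-1)z_c+\sum_{c\in S}R(\{c\})\leq\sum_{c\in B(\sigma)}g_c .
\]

Suppose now that $u^0<1$. By Lemma~\ref{lem:normal} we may assume that $\sigma$ is normal. No non-voter can be paid $1$, so at most one is bribed. Let $z$ be the restriction of $\sigma$ to $V$, and note that $z_c\leq b_c$. If no non-voter is bribed, the bound follows from \eqref{eq:special}. If the non-voter $a$ is bribed, then \eqref{eq:utility} gives
\begin{align}
\rev(\sigma)&=\sum_k\frac{z(N(k))}{m_k+j_k(\{a\})}-z(V)+\sum_{k\in N(a)}\frac{\sigma(a)-p_k}{m_k+1}-\sigma(a)\notag\\
&\leq\rev(z,\emptyset)+g_a,\label{eq:small}
\end{align}
and the bound again follows from \eqref{eq:special}.

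Thus no strategy is profitable when $f\geq g$. If $f_c<g_c$, paying $b_c$ to $c$ alone is profitable. Finally, all $m_k$ and $p_k$, and then all $g_c$, are obtained by summing over neighbourhoods.
\end{proof}

This is consistent with the NP-completeness result of \cite{GST18,GST20}, where the target revenue is part of the input.

\begin{example}
Take the star of \cite[Example~3]{GT}, with a non-voter in the centre and four leaves of evaluation $0.2$. Here $u^0=1$. The condition $f_c\geq|N(c)|$ of \cite{GT} asks for a cost of $5$ at the centre and $2$ at each leaf. The exact thresholds are $4\cdot\frac{0.8}{2}+\frac{0.8}{5}-1=0.76$ and $(1.25-1)\cdot0.8=0.2$.
\end{example}

From now on there are no fixed costs.

\subsection{Non-voters, unknown positions}

In this subsection only, the network is random and the restaurant knows its distribution. We assume that every customer always sees a voter, and that the distribution is invariant under permutations of the voters. An example is the uniform distribution over those placements of the customers on a given graph in which everybody sees a voter. Since $u^0$ is now random, we fix a budget $\beta>0$ in advance.

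\begin{proposition}\label{prop:unknown}
Under these assumptions, an efficient strategy that bribes only voters has expected revenue $(n/|V|-1)\,\sigma(C)$. Hence \prat{} is bribery-proof in expectation if and only if $V=C$ or all voters have evaluation $1$.
\end{proposition}

\begin{proof}
In every network $\sum_{c\in V}w_c=\sum_km_k/m_k=n$. By symmetry $\Ex[w_c]=n/|V|$ for each voter, and \eqref{eq:special} gives the formula. If $V=C$, it covers all efficient strategies and its value is $0$. If all evaluations are $1$, no rating can increase. Otherwise, paying $\min\{\beta,d_c\}$ to a voter with $d_c>0$ is profitable in expectation.
\end{proof}

The shape of the network thus plays no role in this question, and the formula is exactly the revenue of the same strategy under \orat.

\section{Near-optimal bribes under \prat}\label{sec:algorithms}

Utility and revenue have the same maximisers, but they behave very differently under approximation. We treat them in turn.

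\subsection{Approximating the utility}

Let $\alpha=2/e$, and note that $\alpha<3/4$. For an integer $m\geq1$ and a Poisson variable $J$ of mean $y\geq0$, define
\[
H_m(y)=\Ex\Big[\frac m{m+J}\Big]=\int_0^1mt^{m-1}e^{-y(1-t)}\,dt .
\]
The integral shows that $H_m$ is convex and decreasing. The next inequality controls both kinds of bribe at once. In its application, $\theta$ is the fraction of $D_k$ left after voters are paid, and $y$ is the expected number of new voters seen by $k$.

\begin{lemma}\label{lem:poisson}
Let $\lambda_0,\dots,\lambda_n\geq0$ satisfy $\theta:=\sum_j\lambda_j\leq1$ and $\sum_jj\lambda_j\leq y$. Then
\[
\theta H_m(y)\leq1-\alpha+\alpha\sum_j\lambda_j\frac m{m+j}.
\]
\end{lemma}

\begin{proof}
We first show that, for every integer $j\geq0$,
\begin{equation}\label{eq:scalar}
1-\theta H_m(\theta j)\geq\alpha\Big(1-\frac{\theta m}{m+j}\Big).
\end{equation}
For $j=0$ this reads $1-\theta\geq\alpha(1-\theta)$. For $m=j=1$ it reads $e^{-\theta}\geq(2-\theta)/e$, which follows from $e^{1-\theta}\geq1+(1-\theta)$.

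In all other cases $m+j\geq3$. For $J$ Poisson of mean $\mu$, Jensen's inequality gives
\[
1-H_m(\mu)=\Ex\Big[\frac J{m+J}\Big]=\mu\,\Ex\Big[\frac1{m+1+J}\Big]\geq\frac\mu{m+1+\mu}.
\]
Put $s=j/(m+1)$. Since $(1+\theta s)(1+s)\geq(1+\theta s)^2\geq4\theta s$, we obtain
\[
\theta H_m(\theta j)\leq\frac\theta{1+\theta s}
=\frac\theta{1+s}+\frac{(1-\theta)\theta s}{(1+\theta s)(1+s)}
\leq\frac\theta{1+s}+\frac{1-\theta}4 .
\]
Using $m+j\geq3$, it follows that
\[
1-\theta H_m(\theta j)\geq\frac34(1-\theta)+\frac{\theta j}{m+j+1}
\geq\frac34\Big(1-\theta+\frac{\theta j}{m+j}\Big)=\frac34\Big(1-\frac{\theta m}{m+j}\Big).
\]
This proves \eqref{eq:scalar}.

The lemma is trivial if $\theta=0$. Otherwise monotonicity, convexity and \eqref{eq:scalar} give
\[
\theta H_m(y)\leq\sum_j\frac{\lambda_j}\theta\,\theta H_m(\theta j)
\leq\sum_j\frac{\lambda_j}\theta\Big(1-\alpha+\frac{\alpha\theta m}{m+j}\Big),
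\]
which is the claim.
\end{proof}

We can now compete with any strategy that pays all its non-voters in full. For $A\subseteq U$, let $\gamma_A=F(0,A)-u^0\geq0$.

\begin{lemma}\label{lem:round}
Given $A\subseteq U$ and an integer $h$ with $|A|\leq h\leq\min\{|U|,u^0\}$, one can compute in polynomial time a strategy whose utility is at least
$\alpha\,u^{(z',S')}+(1-\alpha)\gamma_A$
for every strategy $(z',S')$ with $A\subseteq S'$ and $|S'|=h$.
\end{lemma}

\begin{proof}
Let $m'_k=m_k+j_k(A)$. Consider the following linear program, with variables $z_c\in[0,d_c]$ for $c\in V$, $x_c\in[0,1]$ for $c\in U\setminus A$, and $\lambda_{kj}\geq0$ for $k\in C$ and $0\leq j\leq n$. We abbreviate $\theta_k=\sum_j\lambda_{kj}$.
\begin{align*}
\text{maximise}\quad&\sum_k\Big(1-D_k\sum_j\frac{\lambda_{kj}}{m'_k+j}\Big)-z(V)-h\\
\text{subject to}\quad&x(U\setminus A)=h-|A|,\qquad z(V)+h\leq u^0,\\
&\theta_k\leq1,\quad D_k\theta_k=D_k-z(N(k)),\quad\sum_jj\lambda_{kj}\leq x(N(k))\quad(k\in C).
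\end{align*}
A strategy $(z',S')$ as in the statement gives a feasible solution. Take $z=z'$ and let $x$ be the indicator of $S'\setminus A$. Set $\lambda_{kj}=1-z'(N(k))/D_k$ if $D_k>0$ and $j=j_k(S'\setminus A)$, and $\lambda_{kj}=0$ otherwise. By \eqref{eq:F} the value of this solution is $u^{(z',S')}$. So an optimal solution $(z,x,\lambda)$ has value $\Lambda\geq u^{(z',S')}$.

Keep $z$ fixed. Let $S$ contain $A$, and contain each $c\in U\setminus A$ independently with probability $x_c$. Since $1/i=\int_0^1t^{i-1}dt$,
\[
\Psi(x):=\Ex[F(z,S)]=\sum_k\Big(1-D_k\theta_k\int_0^1t^{m'_k-1}\!\!\prod_{c\in N(k)\cap(U\setminus A)}\!\!\big(1-x_c(1-t)\big)\,dt\Big).
\]
The product is at most $e^{-x(N(k))(1-t)}$. By Lemma~\ref{lem:poisson}, the $k$-th summand is therefore at least
\[
1-\frac{D_k}{m'_k}\,\theta_kH_{m'_k}\big(x(N(k))\big)\geq(1-\alpha)\Big(1-\frac{D_k}{m'_k}\Big)+\alpha\Big(1-D_k\sum_j\frac{\lambda_{kj}}{m'_k+j}\Big).
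\]
Summing over $k$ and using $z(V)+h\leq u^0$, we get
\[
\Psi(x)-z(V)-h\geq\alpha\Lambda+(1-\alpha)\big(F(0,A)-z(V)-h\big)\geq\alpha\Lambda+(1-\alpha)\gamma_A .
\]

It remains to apply pipage rounding. The sum of $x$ is an integer, so if $x$ is not integral it has two fractional entries $x_a,x_b$. Replace them by $x_a+\xi$ and $x_b-\xi$. Each product above is a polynomial in $\xi$ of degree at most two with non-positive quadratic coefficient, so $\Psi$ is convex in $\xi$. One of the two extreme values of $\xi$ that keep both entries in $[0,1]$ thus does not decrease $\Psi$, and it makes another entry integral. We can evaluate $\Psi$ exactly by expanding the products as polynomials in $t$. After at most $n$ steps, $x$ describes a set $S$ of size $h$, and $(z,S)$ is the required strategy.
\end{proof}

An optimal strategy may pay one non-voter only in part. The surplus $(1-\alpha)\gamma_A$ makes up for this.

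\begin{theorem}\label{thm:utility}
A strategy with utility at least $(2/e)\,u^*$ can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal} to $X=V\cup W$ for every $W\subseteq U$ with $|W|\leq3$. Apply Lemma~\ref{lem:round} to every $A\subseteq U$ with $|A|=3$ and every admissible $h$. Return the best strategy found.

Let $\sigma$ be a normal optimal strategy, $z$ its restriction to $V$, and $W=B(\sigma)\cap U$. If $|W|\leq3$, the output is optimal. Otherwise let $A_0=\emptyset$, and for $i=0,1,2$ obtain $A_{i+1}$ from $A_i$ by adding a member of $W\setminus A_i$ that maximises $F(0,A_{i+1})$. Let $A=A_3$, choose any $a\in W\setminus A$, and put $S'=W\setminus\{a\}$. By Lemma~\ref{lem:marginal} and the greedy choice, for $i=0,1,2$,
\[
F(z,W)-F(z,S')\leq F(0,A_i\cup\{a\})-F(0,A_i)\leq F(0,A_{i+1})-F(0,A_i).
\]
Averaging gives $F(z,S')\geq F(z,W)-\gamma_A/3$.

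As $\sigma$ is normal, $z(V)+|S'|\leq\sigma(C)$. So $(z,S')$ is a strategy that costs no more than $\sigma$. The ratings under $\sigma$ sum to at most $F(z,W)$, and hence $u^{(z,S')}\geq u^*-\gamma_A/3$. For this $A$ and $h=|S'|$, Lemma~\ref{lem:round} yields utility at least
\[
\alpha u^*+\Big(1-\frac{4\alpha}3\Big)\gamma_A\geq\alpha u^* .\qedhere
\]
\end{proof}

\subsection{Approximating the revenue}

Revenue can be a small difference between two large quantities, so losing a constant fraction of the increase in ratings may wipe it out. We instead select fewer non-voters, in such a way that each keeps, in expectation, the whole margin it has in a fractional solution. Let $L=\min\{\Delta,\lceil\sqrt n\,\rceil\}$ and $g_{\max}=\max_cg_c$.

\begin{lemma}\label{lem:sample}
Let $U\neq\emptyset$ and $h=\lfloor u^0\rfloor\geq1$. One can compute in deterministic polynomial time a set $T\subseteq U$ with $|T|\leq h$ such that every $S\subseteq U$ with $|S|\leq h$ satisfies
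\[
R(S)\leq2L\,g_{\max}+(8L+4)\,R(T).
\]
\end{lemma}

\begin{proof}
\emph{Relaxation.} Let $\varphi_k$ be the piecewise linear interpolation of $j\mapsto q_kj/(m_k+j)$ at the non-negative integers. It is concave, so linear programming finds a maximiser $x$ of $\sum_k\varphi_k(x(N(k)))-x(U)$ subject to $x\in[0,1]^U$ and $x(U)\leq h$. Put
\[
y_k=x(N(k)),\qquad\rho_c=\sum_{k\in N(c)}\frac{q_k}{m_k+\max\{1,y_k\}}-1\quad(c\in U).
\]
We have $\varphi_k(y)\leq q_ky/(m_k+\max\{1,y\})$. This is an equality for $y\leq1$, and it follows from the concavity of $y/(m_k+y)$ for $y\geq1$. Hence, whenever $|S|\leq h$,
\begin{equation}\label{eq:margins}
R(S)\leq\sum_{c\in U}x_c\rho_c .
\end{equation}
Moreover $\rho_c\leq R(\{c\})\leq g_{\max}$, because $u^0\geq1$.

\emph{Wide non-voters.} Call $k\in C$ \emph{light} if $y_k<2$. Call $c\in U$ \emph{wide} if $N(c)$ contains more than $L$ light customers. If a wide non-voter exists, then $L<\Delta$, so $L\geq\sqrt n$ and
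\[
L\sum_{c\text{ wide}}x_c\leq\sum_{k\text{ light}}y_k\leq2n\leq2L^2 .
\]
Wide non-voters thus contribute at most $2Lg_{\max}$ to \eqref{eq:margins}. Let $Y$ be the set of non-voters that are not wide and have $\rho_c>0$. It suffices to find $T$ with $|T|\leq h$ and $R(T)\geq\sum_{c\in Y}x_c\rho_c/(8L+4)$.

\emph{Sampling.} Let $t=1/(4L+2)$, and let $Q$ contain each $c\in Y$ independently with probability $tx_c$. For $c\in Y$, write $Q_c=Q\setminus\{c\}$. Let $K_c$ be the event that $|Q_c|<h$ and $j_k(Q_c)=0$ for every light $k\in N(c)$. Define $T=\{c\in Q:K_c\text{ holds}\}$. If $T$ is non-empty then $|Q|\leq h$, so $|T|\leq h$ always. Markov's inequality and a union bound give
\[
\Pr[K_c]\geq1-t-2Lt=\tfrac12 .
\]
Since $T\subseteq Q$, equation \eqref{eq:special} yields
\begin{align*}
R(T)&=\sum_{c\in T}\Big(\sum_{k\in N(c)}\frac{q_k}{m_k+j_k(T)}-1\Big)\\
&\geq\sum_{c\in T}\Big(\sum_{k\in N(c)}\frac{q_k}{m_k+1+j_k(Q_c)}-1\Big)=:\Phi(Q).
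\end{align*}
Deleting a member of $Q$ preserves $K_c$. By independence, $\Pr[a\in Q\text{ and }K_c]\leq tx_a\Pr[K_c]$ for all $a\neq c$. Conditionally on $K_c$, the variable $1+j_k(Q_c)$ therefore has mean at most $1+ty_k\leq y_k$ if $k$ is not light, and it equals $1$ if $k\in N(c)$ is light. In both cases its conditional mean is at most $\max\{1,y_k\}$. By Jensen's inequality, the bracket belonging to $c$ in $\Phi(Q)$ has conditional mean at least $\rho_c>0$. The event $c\in Q$ is independent of $Q_c$, so
\[
\Ex[\Phi(Q)]\geq\sum_{c\in Y}tx_c\Pr[K_c]\,\rho_c\geq\frac1{8L+4}\sum_{c\in Y}x_c\rho_c .
\]

\emph{Derandomisation.} The term of $\Phi$ indexed by $c$ and $k$ depends only on whether $c\in Q$ and on the sizes of the intersections of $Q_c$ with three disjoint sets. These are the union of the neighbourhoods of the light members of $N(c)$, the remainder of $N(k)$, and the remainder of $C$. The same holds for the term $-1$ indexed by $c$. Under any product distribution these sizes are independent, and their laws can be computed by dynamic programming. We can thus fix the memberships in $Q$ one at a time, in polynomial time, without decreasing the conditional expectation of $\Phi$.
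\end{proof}

\begin{theorem}\label{thm:revenue}
A strategy with revenue at least $\rev^*/(10L+6)$, where $L=\min\{\Delta,\lceil\sqrt n\,\rceil\}$, can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Compute the best strategy that bribes only voters (Lemma~\ref{lem:normal} with $X=V$), the best strategy that bribes at most one customer, and the strategy $(0,T)$ of Lemma~\ref{lem:sample} when that lemma applies. Return the best of these, and let $r\geq0$ be its revenue.

If $U=\emptyset$ then $r=\rev^*$. Otherwise let $\sigma$ be a normal optimal strategy, and $z$ its restriction to $V$. If $u^0<1$, then either $\sigma$ bribes only voters or \eqref{eq:small} applies, so $\rev^*\leq2r$.

Let $u^0\geq1$, and let $S$ be the set of non-voters who are paid $1$, so that $|S|\leq\lfloor u^0\rfloor$. At most one further non-voter $a$ is bribed. If there is one, then \eqref{eq:utility} with frozen denominators is affine in $\sigma(a)$. Its value is at most $u^{(z,S)}$ at $0$ and equals $u^{(z,S\cup\{a\})}$ at $1$, so $\rev^*\leq\max\{\rev(z,S),\rev(z,S\cup\{a\})\}$. Whether or not $a$ exists, Lemmas~\ref{lem:marginal} and~\ref{lem:sample} give
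\[
\rev^*\leq\rev(z,\emptyset)+g_{\max}+R(S)\leq r+r+2Lr+(8L+4)r .\qedhere
\]
\end{proof}

\section{Boundaries of approximability}\label{sec:hardness}

We now show that the guarantees of Section~\ref{sec:algorithms} are essentially the best possible.

\subsection{Utility}

Let $\varphi$ be a non-decreasing concave function on the non-negative integers, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(j)=o(j)$. In the $\varphi$-coverage problem we are given $M$ subsets of a finite universe and an integer $h\geq1$. We must choose a family $W$ of $h$ of them that maximises $\sum_a\varphi(j_a)$, where $j_a$ is the number of chosen sets containing the element $a$. Barman et al.\ \cite[Theorem~4]{BFF} prove that, for every $\varepsilon>0$, it is NP-hard to achieve a ratio greater than $\alpha_\varphi+\varepsilon$, where $\alpha_\varphi$ is the infimum of $\Ex[\varphi(\mathrm{Poi}(i))]/\varphi(i)$ over the positive integers $i$.

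For $\varphi(j)=2j/(j+1)$, taking $i=1$ shows that $\alpha_\varphi\leq2(1-H_1(1))=2/e$. It is therefore NP-hard to approximate $\mathrm{cov}(W)=\sum_aj_a/(j_a+1)$ within any constant larger than $2/e$.

\begin{theorem}\label{thm:utility-hard}
Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm always finds a strategy with utility at least $(2/e+\varepsilon)u^*$, even if all evaluations are $0$ or $1$.
\end{theorem}

\begin{proof}
Take a coverage instance with optimum $\mathrm{cov}^*$. We may assume that its sets are non-empty, so $\mathrm{cov}^*\geq1/2$. Let $K=\lceil4(M+h)/\varepsilon\rceil$. Create a non-voter for each set. For each element create $K$ copies, which are voters of evaluation $0$ adjacent exactly to the sets containing that element. Add $h$ isolated voters of evaluation $1$. Then $u^0=h$, and paying $1$ to each set of an optimal family shows that $u^*\geq K\,\mathrm{cov}^*$.

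Suppose that $u^\sigma\geq(2/e+\varepsilon)u^*$. By Lemma~\ref{lem:normal} we can make $\sigma$ normal in polynomial time. It then bribes a family $W$ of at most $h$ sets. A copy $k$ of the element $a$ has rating at most $\sigma(k)+j_a/(j_a+1)$, and the first summand is cancelled by the payment to $k$. The other $M+h$ customers have rating at most $1$. So $u^\sigma\leq K\,\mathrm{cov}(W)+M+h$, and
\[
\mathrm{cov}(W)\geq(2/e+\varepsilon)\,\mathrm{cov}^*-\varepsilon/4\geq(2/e+\varepsilon/2)\,\mathrm{cov}^* .
\]
Extending $W$ to exactly $h$ sets does not decrease its coverage, so $\mathrm P=\mathrm{NP}$.
\end{proof}

\subsection{Revenue}

Both lower bounds use networks in which a bribe earns a small margin, and a single overlap with another bribe destroys that margin.

\begin{lemma}\label{lem:encode}
Let $G$ be a graph with vertex set $U$, and let $\delta>0$. Suppose that
\begin{enumerate}
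\item[(a)] $u^0\geq|U|$, and $w_c\leq1$ for every voter with $\eval(c)<1$;
\item[(b)] for all $S\subseteq U$ and $c\in U\setminus S$, the difference $R(S\cup\{c\})-R(S)$ equals $\delta$ if $c$ has no $G$-neighbour in $S$, and is at most $0$ otherwise.
\end{enumerate}
Then $\rev^*/\delta$ is the independence number of $G$. From any strategy $\sigma$ one can compute in polynomial time an independent set of size at least $\rev(\sigma)/\delta$.
\end{lemma}

\begin{proof}
If $S$ is independent, then $(0,S)$ is affordable by (a) and has revenue $\delta|S|$ by (b). Conversely, given $\sigma$, the second part of Lemma~\ref{lem:normal} gives $(z,S)$ with $\rev(z,S)\geq\rev(\sigma)$. By (a) we have $\rev(z,\emptyset)\leq0$, so Lemma~\ref{lem:marginal} gives $R(S)\geq\rev(\sigma)$. While $S$ contains an edge of $G$, delete one of its endpoints. By (b) this never decreases $R$, and it ends with an independent set $I$ such that $\delta|I|=R(I)\geq\rev(\sigma)$.
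\end{proof}

We use two known results. For every $\varepsilon>0$, it is NP-hard to approximate the maximum independent set of a $\nu$-vertex graph within $\nu^{1-\varepsilon}$ \cite{Zuckerman}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and all sufficiently large $\ell$, no polynomial algorithm approximates the maximum matching of an $\ell$-uniform hypergraph within $\ell/(12+\varepsilon)$ \cite[Theorem~1.1]{LST}.

\begin{theorem}\label{thm:revenue-hard}
\begin{enumerate}
\item[(i)] Let $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm always finds a strategy with revenue at least $\rev^*/n^{1/2-\varepsilon}$, even on connected bipartite networks with all evaluations $0$ or $1$.
\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large fixed $\Delta$, no polynomial algorithm always finds a strategy with revenue at least $13\,\rev^*/\Delta$.
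\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $G$ have $\nu\geq9$ vertices. Put $m=\lceil\sqrt\nu\,\rceil\geq3$ and $s=m(m+1)\geq\nu$. The non-voters are the vertices of $G$. There are three kinds of voters, and the network has only the edges listed below.
\begin{itemize}
\item \emph{Critics} have evaluation $0$. Each edge of $G$ has one critic, adjacent to its two endpoints. Each vertex also has private critics, so that it is adjacent to exactly $s$ critics in total.
\item There are $m-1$ \emph{hubs} of evaluation $1$, each adjacent to all critics.
\item There are $s^2$ \emph{fans} of evaluation $1$, each adjacent to all non-voters.
\end{itemize}
The network is connected, and it is bipartite with critics and fans on one side. The number $Z$ of critics satisfies $s\leq Z\leq\nu s$, so $n=O(\nu^2)$.

Each fan has rating $1$, so $u^0\geq s^2\geq\nu$. The weight of a critic is at most
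\[
\frac1m+\frac2{s+s^2}+\frac{m-1}{Z+1}\leq1,
\]
as each term is at most $1/3$. This proves (a).

The pair $(m_k,D_k)$ is $(m,1)$ for a critic, $(1,0)$ for a fan, and $(s+s^2,s)$ for a non-voter. Consider \eqref{eq:marginal} with $z=0$ when $c$ is added to $S$. The fans contribute nothing, and $c$ itself contributes
\[
\delta=\frac s{(s+s^2)(s+s^2+1)}<\frac1{s^3}.
\]
Each of the $s$ critics of $c$ contributes $1/s$, unless it is shared with a member of $S$. In that case it contributes $1/((m+1)(m+2))$, which is smaller by $2/(s(m+2))\geq2/s^2>\delta$. Subtracting the payment of $1$ proves (b).

By Lemma~\ref{lem:encode}, the supposed algorithm approximates the maximum independent set within $n^{1/2-\varepsilon}=O(\nu^{1-2\varepsilon})$. This is at most $\nu^{1-\varepsilon}$ for large $\nu$.

(ii) Take an $\ell$-uniform hypergraph with $\ell=\Delta-1\geq25$ and at least one hyperedge, and let $\eta=12/(2\ell-1)<1$. The non-voters are the hyperedges, and $G$ joins those that intersect. Each point of the hypergraph is a voter of evaluation $1$, adjacent to the hyperedges that contain it and to a private critic of evaluation $1-\eta$. One hub of evaluation $1$ is adjacent to all critics. Finally, add $|U|$ isolated voters of evaluation $1$. Every non-voter has a neighbourhood of size $\Delta$.

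We have $u^0\geq|U|$, and a critic has weight at most $\frac12+\frac13+\frac1{\ell+1}<1$, so (a) holds. A non-voter has $D_k=0$, and a point has $(m_k,D_k)=(2,\eta)$. When $c$ is added to $S$, each point of $c$ contributes $\eta/6$ to \eqref{eq:marginal} if no member of $S$ contains it, and at most $\eta/12$ otherwise. Since $\ell\eta/6-1=\eta/12$, condition (b) holds with $\delta=\eta/12$.

The independent sets of $G$ are the matchings of the hypergraph. By Lemma~\ref{lem:encode}, the supposed algorithm approximates the maximum matching within $(\ell+1)/13\leq\ell/12.5$.
\end{proof}

\section{Conclusive remarks}\label{sec:conclusions}

The NP-hardness of optimal bribery gives \prat{} only limited protection. A restaurant that knows the network and the evaluations can find a profitable bribe whenever one exists, and it can secure a fraction $2/e$ of the optimal utility. What it cannot do in the worst case, unless $\mathrm P=\mathrm{NP}$, is improve on that constant or come within $n^{1/2-\varepsilon}$ of the optimal revenue. A platform that wants to exclude bribery through fixed costs can read the exact amounts from Theorem~\ref{thm:proof}.

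Our algorithms are stated for the scale $[0,1]$ and for known evaluations. We leave open the best constant in front of $\Delta$, and the computation of optimal strategies that may bribe non-voters when positions are unknown.

\end{document}
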